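\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\An}{\operatorname{An}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\NN}{\mathbb{N}}

\title{Conditional Independence as a Greatest Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an infinite graph, d-separation does not imply conditional independence, even if the graph is acyclic and the structural equations have a unique solution. We show that d-separation is given by the least solution of a fixed point equation, and that the greatest solution gives exactly the conditional independences that do hold. This is proved for all countable directed graphs, cyclic or not, in which the conditioning variables are observed one after the other, whatever the order type.
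\end{abstract}

\section{Introduction}

Much of causal inference rests on reading conditional independence off a graph. On a finite acyclic graph, Pearl's d-separation does this exactly \cite{GVP,Pearl}. De Lara, Chancelier and Heymann \cite{DCH} consider arbitrary directed graphs, possibly cyclic or infinite. They prove that $\Gamma$ and $\Lambda$ are d-separated by $W$ if and only if $W$ can be split between $\Gamma$ and $\Lambda$ so that the two resulting sets have disjoint closures (t-separation). They suggest using this splitting as a certificate of conditional independence. Their companion paper \cite{HDC} justifies this for solvable models whose entire noise takes countably many values. That assumption excludes, for instance, a time series driven by fair coins.

In this paper, we determine what can be certified without that assumption. Think of the variables in $W$ as public messages, and of a splitting as two parties who exchange them. Independence is usually proved by induction on the messages. When there is no first message, the conclusion itself fails: the two parties may end up sharing a perfect secret. Whether this can happen depends on the graph in a delicate way. Infinitely many alternations across every splitting are not sufficient (Example~\ref{ex:indep}). Conversely, infinitely many parties can create dependence although no two of them alternate infinitely often (Example~\ref{ex:dep}).

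We write one monotone fixed point equation in terms of the closures of \cite{DCH}. Its least solution gives t-separation. Its greatest solution gives a new criterion, which we call g-separation. Our main result, Theorem~\ref{th:main}, is that g-separation is sound and complete for uniquely solvable models whenever any two vertices of $W$ are comparable by ancestry. Nothing is assumed about the order type of $W$, the degrees, the cycles or the laws. Any graph can be brought to this form by adding edges inside $W$, which changes no closure. We deduce, for every countable graph, which splittings remain valid certificates when each side may have a hidden common cause (Theorem~\ref{th:cert}).

The closest earlier results are of two kinds. On finite cyclic graphs, d-separation can fail \cite{Spirtes,Neal}. Forr\'e and Mooij \cite{FM} replace it by $\sigma$-separation, and show that it stays valid for discrete, ancestrally uniquely solvable models; see also \cite{BFPM}. On infinite graphs, the results we know give sufficient conditions on the equations or on the law, for time series \cite{HRG} and for undirected graphs \cite{MR}, or counterexamples for lattice fields \cite{Kessler}. None gives an exact graphical criterion. That ordinary public discussion creates no key from independent sources is classical \cite{AC,Maurer}. Our constructions borrow two ideas: hiding a bit in the ownership of the elements of a public pair, from Alpern and Schneider \cite{AS}, and Yablo's paradox \cite{Yablo}.

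In Sect.~\ref{sec:models}, we recall t-separation and define the models. In Sect.~\ref{sec:main}, we define g-separation, prove that it is equivalent to conditional independence, and derive two explicit characterizations. Examples are gathered in Appendix~\ref{app:ex}, and a technical lemma is proved in Appendix~\ref{app:lemma}.

\section{Structural models on a graph}
\label{sec:models}

In \S\ref{sec:graphs}, we fix the graphical notions. In \S\ref{sec:wellposed}, we introduce well-posed models and the one consequence of uniqueness that we need.

\subsection{Background on graphs and t-separation}
\label{sec:graphs}

Throughout, $(V,E)$ is a graph with $V$ countable and $E\subset V\times V$. We write $u\prec v$ when a directed path of positive length leads from $u$ to $v$. For $Y\subset V$, the set $\An(Y)$ consists of $Y$ and of all $u$ such that $u\prec v$ for some $v\in Y$. We call $Y$ \emph{ancestral} if $\An(Y)=Y$.

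Fix $W\subset V$. The \emph{closure} $\cl Y$ consists of $Y$ and of the vertices from which a directed path leads to $Y$ with all its vertices, except possibly the last, outside $W$. This is the closure in the Alexandrov topology of \cite{DCH}. It commutes with unions and does not depend on the edges that leave $W$. We shall use two immediate facts.
\begin{itemize}
\item[(F1)] An edge between two disjoint closed sets has its tail in $W$.
\item[(F2)] If $\An(Y)\cap W\subset Y$, then $\An(Y)=\cl Y$.
\end{itemize}

Let $\Gamma,\Lambda,W$ be pairwise disjoint. The sets $\Gamma$ and $\Lambda$ are \emph{t-separated} if there is a splitting
\begin{equation}\label{eq:split}
W=W_\Gamma\sqcup W_\Lambda\quad\text{with}\quad
\cl{\Gamma\cup W_\Gamma}\cap\cl{\Lambda\cup W_\Lambda}=\emptyset .
\end{equation}
By \cite{DCH}, this is equivalent to d-separation.

We call $W$ \emph{sequential} if any two distinct vertices of $W$ are comparable for $\prec$. The classes of $W$ under mutual ancestry are called \emph{stages}. They are singletons if the graph is acyclic, and they are totally ordered if $W$ is sequential. A \emph{past} is a set $L\subset W$ with $\An(L)\cap W=L$. The pasts of a sequential set are totally ordered by inclusion.

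\subsection{Well-posed models}
\label{sec:wellposed}

A \emph{model} assigns to each $v\in V$ a noise $\omega_v$ and a Borel map $f_v$. The noises are independent and all spaces are standard Borel. The equations are
\begin{equation}\label{eq:scm}
x_v=f_v\bigl(\omega_v,(x_u)_{(u,v)\in E}\bigr).
\end{equation}

\begin{definition}
A model is \emph{well-posed} if, for every ancestral set $Y$, the equations \eqref{eq:scm} with $v\in Y$ have exactly one solution for almost every $\omega$. It is \emph{surely well-posed} if this holds for every $\omega$.
\end{definition}

This is the ancestral unique solvability of \cite{FM,BFPM}. It is preserved when unused edges are added to the graph. We denote by $X$ the solution on $V$. On a Borel set of full measure it has a Borel graph, hence it is a Borel map \cite[Theorem~14.12]{Kechris}.

\begin{lemma}\label{le:glue}
Consider a well-posed model and an ancestral set $Y=K\sqcup K'$. Let $L\subset Y$ contain the tail of every edge between $K$ and $K'$. Then $X_K$ is almost surely a measurable function of $(\omega_K,X_L)$.
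\end{lemma}

\begin{proof}
We work on a Borel set of full measure on which the solutions on $V$ and on $Y$ are unique. Let $\omega,\omega'$ have solutions $x,x'$, with $\omega_K=\omega'_K$ and $x_L=x'_L$. In the configuration $(x_K,x'_{K'})$, the parents of a vertex of $K$ have the same values as in $x$, and those of a vertex of $K'$ have the same values as in $x'$. This configuration therefore solves the equations on $Y$ for $\omega'$, so that $x_K=x'_K$.

Thus $X_K$ is constant on the fibers of $\omega\mapsto(\omega_K,X_L)$. Under this map, an event $\{X_K\in B\}$ and its complement have disjoint analytic images. A Borel set separates them \cite[Theorem~14.7]{Kechris}, which gives measurability.
\end{proof}

Our soundness proof uses uniqueness only through this lemma. It therefore also covers Borel solutions that are unique among configurations of moderate growth, as in stable autoregressions.

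\section{Equivalence between g-separation and conditional independence}
\label{sec:main}

In \S\ref{sec:fixed}, we define g-separation and prove the main theorem from two propositions. These are established in \S\ref{sec:sound} and \S\ref{sec:complete}. In \S\ref{sec:char}, we make the criterion explicit for splittings and for discrete time.

\subsection{t- and g-separation as fixed points}
\label{sec:fixed}

Let $T$ be a countable set with a transitive relation $\prec$, and let $(C_t)_{t\in T}$ be subsets of $V$. Unless stated otherwise,
\[
T=W\quad\text{and}\quad C_w=\cl{\{w\}} .
\]
We add an element $\infty$, with $t\prec\infty$ for all $t\in T$. For a family $R=(R_t)_{t\in T\cup\{\infty\}}$ of equivalence relations on $V$, we set
\begin{equation}\label{eq:Phi}
\Phi(R)_t=\Bigl\langle\ \bigcup_{u\prec t}C_u\times C_u\ \ \cup\
\bigcup_{u\prec v\prec t}(C_u\times C_v)\cap R_u\ \Bigr\rangle ,
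\end{equation}
where $\langle\cdot\rangle$ is the generated equivalence relation on $V$. We call the pairs inside the brackets \emph{generators}. The first union links vertices that feed the same message. The second links two vertices that were linked already and that each feed one more message. It adds nothing when $\prec$ is well-founded.

The map $\Phi$ is monotone. Its least fixed point is
\[
{\sim_t}=\Bigl\langle\,\bigcup_{u\prec t}C_u\times C_u\Bigr\rangle ,
\]
because this family is fixed and is contained in every $\Phi(R)$. By Tarski's theorem \cite{Tarski}, $\Phi$ also has a greatest fixed point $(\approx_t)$, and
\begin{equation}\label{eq:coind}
R_t\subset\Phi(R)_t\ \text{ for all } t\quad\Longrightarrow\quad R_t\subset{\approx_t}\ \text{ for all } t .
\end{equation}
We write $\sim$ and $\approx$ for $\sim_\infty$ and $\approx_\infty$.

\begin{definition}[g-separation]
The sets $\Gamma$ and $\Lambda$ are \emph{g-separated} by $W$ if no vertex of $\cl\Gamma$ is $\approx$-equivalent to a vertex of $\cl\Lambda$.
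\end{definition}

\begin{proposition}\label{pr:split}
The same definition with $\sim$ in place of $\approx$ gives t-separation. If $\Gamma$ and $\Lambda$ are g-separated, then \eqref{eq:split} holds for a splitting such that $\cl{\Gamma\cup W_\Gamma}$ is a union of $\approx$-classes.
\end{proposition}

\begin{proof}
For both relations, each $C_w$ lies in one class, and the vertices outside $\cl W$ form singleton classes. Let $S$ be the union of the classes that meet $\cl\Gamma$, and let $W_\Gamma=W\cap S$. Then $S=\cl{\Gamma\cup W_\Gamma}$, and $S$ misses $\cl{W\setminus S}$. If $S$ misses $\cl\Lambda$, we obtain \eqref{eq:split}. Conversely, under \eqref{eq:split}, each $C_w$ lies in one of the two disjoint closures, so that $\sim$ does not relate them.
\end{proof}

\begin{theorem}\label{th:main}
Let $(V,E)$ be a countable graph and let $\Gamma,\Lambda,W\subset V$ be pairwise disjoint, with $W$ sequential. The following statements are equivalent:
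\begin{enumerate}
\item $\Gamma$ and $\Lambda$ are g-separated by $W$;
\item $X_\Gamma\ind X_\Lambda\mid X_W$ in every well-posed model;
\item $X_\Gamma\ind X_\Lambda\mid X_W$ in every surely well-posed model.
\end{enumerate}
Moreover, one surely well-posed model, depending only on the graph and on $W$, has the following property. Whenever $\Gamma$ and $\Lambda$ are not g-separated, some infinite sequence of independent fair bits is a function of $X_\Gamma$, is almost surely a function of $(X_\Lambda,X_W)$, and is independent of $X_W$.
\end{theorem}

For the proof, we need one more notion. A \emph{schedule} is a countable totally ordered set $(T,<)$ with a map $t\mapsto w(t)\in W$ such that $w(s)\prec w(t)$ whenever $s<t$. A schedule has its own equation \eqref{eq:Phi}, with the relation $<$ and the sets $C_t=\cl{\{w(t)\}}$.

\begin{proof}
$\bullet$ (1 $\Rightarrow$ 2). Take the splitting of Proposition~\ref{pr:split}, and let $S,S'$ be the two closures in \eqref{eq:split}. The postponed Proposition~\ref{pr:sound} gives $\omega_S\ind\omega_{S'}\mid X_W$. The set $S\sqcup S'$ is ancestral by (F2). By (F1) and Lemma~\ref{le:glue}, $X_S$ is a function of $(\omega_S,X_W)$ and $X_{S'}$ is a function of $(\omega_{S'},X_W)$. Item 2 follows, and it obviously implies Item 3.

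$\bullet$ (3 $\Rightarrow$ 1). List the stages in their order. Replace each stage that lies on a cycle by an infinite decreasing sequence in which every vertex of that stage occurs infinitely often. This yields a schedule that covers $W$ and in which, for $u\in W$,
\[
u\prec w(t)\iff u=w(s)\text{ for some }s<t .
\]
Hence every generator of $\approx_{w(t)}$ is a generator of $\Phi(R)_t$ for the schedule, where $R_t={\approx_{w(t)}}$ and $w(\infty)=\infty$. By \eqref{eq:coind}, the relation $\approx$ of the schedule contains that of $W$.

Take the model that the postponed Proposition~\ref{pr:secret} associates with this schedule. If $c\in\cl\Gamma$, $c'\in\cl\Lambda$ and $c\approx c'$, the sequence $s_c$ of that proposition has the three announced properties. Conditional independence would make $s_c$ independent of itself given $X_W$, which is impossible.
\end{proof}

\subsection{Conditional independence of the classes}
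\label{sec:sound}

\begin{proposition}\label{pr:sound}
Let $W$ be sequential and let $S$ be a union of $\approx$-classes. In every well-posed model, $\omega_S\ind\omega_{V\setminus S}\mid X_W$.
\end{proposition}

We shall show that the dependences of a given model form a family to which \eqref{eq:coind} applies. Fix the model. For a past $L$, we call $S\subset V$ \emph{$L$-free} if
\begin{itemize}
\item for each stage $\sigma\subset L$, the set $\cl\sigma$ lies in $S$ or in $V\setminus S$, and
\item $\omega_S\ind\omega_{V\setminus S}\mid X_M$ for each past $M\subset L$.
\end{itemize}
The $L$-free sets are stable under complements, and under increasing countable unions by a monotone class argument. They are also stable under intersections. Indeed, if $S,S'$ are $L$-free, then
\[
\omega_{S\cap S'}\ind\omega_{S\setminus S'}\mid X_M
\quad\text{and}\quad
\omega_{S\cap S'}\ind\omega_{V\setminus S}\mid(X_M,\omega_{S\setminus S'}),
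\]
and we conclude by contraction. They thus form a $\sigma$-field on the countable set $V$. Let $\equiv_L$ be the equivalence relation whose classes are its atoms, so that the $L$-free sets are the unions of $\equiv_L$-classes. This relation increases with $L$, and $\equiv_\emptyset$ is equality.

\begin{proof}[Proof of Proposition~\ref{pr:sound}]
By Lemma~\ref{le:post} below and \eqref{eq:coind}, the relation $\equiv_W$ is contained in $\approx$. Hence $S$ is $W$-free.
\end{proof}

\begin{lemma}\label{le:cont}
Let $L$ be a past.
\begin{enumerate}
\item[(a)] If $L\neq\emptyset$ has no last stage, then $\equiv_L$ is the union of the $\equiv_M$ over the pasts $M\subsetneq L$.
\item[(b)] If $M\subset L$ is a past, every $\equiv_M$-class that misses $\cl{L\setminus M}$ is a $\equiv_L$-class.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A class $S$ of the union is $M$-free for all $M\subsetneq L$. Choose such pasts $M_n$ increasing to $L$. By martingale convergence, independence given each $X_{M_n}$ implies independence given $X_L$. So $S$ is $L$-free.

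(b) Let $S$ be the class, and let $M\subset L'\subset L$ be a past. The set $Y=\cl{L'}$ is ancestral by (F2). The set $Y\cap S$ is a union of closures of stages of $M$, and $Y\setminus S$ is the union of the closures of the other stages of $L'$. By (F1), an edge between these two sets has its tail in $W$. One of its ends lies in $\cl M$, so the tail lies in $\An(M)\cap W=M$. By Lemma~\ref{le:glue}, $X_{L'}$ is a function of $(\omega_{V\setminus S},X_M)$. Therefore $\omega_S\ind\omega_{V\setminus S}\mid X_M$ implies the same statement given $X_{L'}$. So $S$ is $L$-free.
\end{proof}

\begin{lemma}\label{le:post}
For $w\in W\cup\{\infty\}$, let $L_w=\{u\in W: u\prec w\}$ and $R_w={\equiv_{L_w}}$. Then $R_w\subset\Phi(R)_w$.
\end{lemma}

\begin{proof}
Write $L=L_w$ and let $\simeq$ denote $\Phi(R)_w$. All pasts below are subsets of $L$. For a past $M$ and a vertex $c$, let $[c]_M$ be the $\equiv_M$-class of $c$, and set
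\[
N_M(c)=\bigcup\bigl\{\cl\sigma:\ \sigma\subset L\setminus M\text{ a stage},\ \cl\sigma\cap[c]_M\neq\emptyset\bigr\}.
\]

First, we show that $N_M(c)$ lies in a single $\simeq$-class. If $u\neq v$ belong to a stage $\sigma\subset L$, then $u\prec v$ and $\sigma\subset L_u$. Hence $C_u\times C_v\subset R_u$, and these pairs are generators. So the closure of each stage of $L$ lies in one $\simeq$-class. Now let $u\prec v$ belong to distinct stages of $L\setminus M$, with $d\in C_u\cap[c]_M$ and $d'\in C_v\cap[c]_M$. As $M\subset L_u$, we have $(d,d')\in R_u$, so that $d\simeq d'$.

Second, we show that this class is the class of $c$:
\begin{equation}\label{eq:N}
d\simeq c\quad\text{for all } d\in N_M(c).
\end{equation}
Fix $c$, and call a past \emph{good} if \eqref{eq:N} holds for it and for all smaller pasts. The empty past is good, because $[c]_\emptyset=\{c\}$. The union $M^*$ of the good pasts is good. This is clear if it has a last stage. Otherwise Lemma~\ref{le:cont}(a) gives $N_{M^*}(c)\subset\bigcup_{M\subsetneq M^*}N_M(c)$ when $M^*\neq\emptyset$.

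Suppose that $M^*\neq L$. If $N_{M^*}(c)$ is empty, then $N_M(c)$ is empty for all $M\supset M^*$ by Lemma~\ref{le:cont}(b), and $L$ is good, a contradiction. So there is a stage $\sigma\subset L\setminus M^*$ whose closure meets $[c]_{M^*}$, and $\cl\sigma$ lies in the $\simeq$-class of $c$. Let $M^-$ be the union of the stages before $\sigma$, and let $M^+=M^-\cup\sigma$. For $M^*\subset M\subset M^-$ we have $\cl\sigma\subset N_M(c)$, and the first step gives \eqref{eq:N}. By Lemma~\ref{le:cont}(b), every $\equiv_{M^-}$-class contained in $[c]_{M^+}$ meets $\cl\sigma$. Hence $N_{M^+}(c)$ is covered by sets $N_{M^-}(c')$ that all contain $\cl\sigma$, and the first step gives \eqref{eq:N} again. Thus $M^+$ is good, a contradiction.

Third, let $c\equiv_Lc'$ with $c\neq c'$. By Lemma~\ref{le:cont}(a), there is a largest past $M$ with $c\not\equiv_Mc'$, and $M\neq L$. If $L\setminus M$ has a first stage $\sigma$, then Lemma~\ref{le:cont}(b) shows that $\cl\sigma$ meets both $[c]_M$ and $[c']_M$. So $N_M(c)$ and $N_M(c')$ intersect. If there is no first stage, Lemma~\ref{le:cont}(b) still provides a stage $\sigma\subset L\setminus M$ whose closure meets $[c]_M$. The union $M^-$ of the stages before $\sigma$ strictly contains $M$, so that $N_{M^-}(c')=N_{M^-}(c)\supset\cl\sigma$. In both cases, \eqref{eq:N} yields $c\simeq c'$.
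\end{proof}

\subsection{Construction of a secret in each class}
\label{sec:complete}

Let $\GG=\{0,1\}^{\NN}$, with addition modulo 2 and the uniform law. In the next proposition, $W$ need not be sequential.

\begin{proposition}\label{pr:secret}
Let $\approx$ be the relation associated with a schedule. There are a surely well-posed model and independent uniform variables $(s_c)_{c\in V}$ in $\GG$ such that:
\begin{enumerate}
\item[(a)] $s_c$ is a function of $X_v$ if $v\notin W$ and $c\in\cl{\{v\}}$;
\item[(b)] $s_c+s_{c'}$ is almost surely a function of $X_W$ if $c\approx c'$;
\item[(c)] each $s_c$ is independent of $X_W$.
\end{enumerate}
\end{proposition}

A \emph{protocol} on $(T,<)$ is a family of Borel rules
\[
x_t=\varphi_t\bigl(z_t,(x_s)_{s<t}\bigr)
\]
between standard Borel spaces. Here $z_t$ is an input, and the value of $\varphi_t$ is either a message or a refusal. A \emph{run} on an initial segment of $T$ is a family of messages, with no refusal, that obeys the rules there. The protocol is \emph{rigid} if, for all inputs and all initial segments $L\subset L'$, any family of messages on $L$ has at most one extension to $L'$ by messages that obey the rules on $L'\setminus L$.

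We build a rigid protocol in which each generator of the second kind in \eqref{eq:Phi} produces a key. This key is computed with the help of earlier keys, and is then checked directly against the noises. The check is what makes the infinite regress unambiguous.

\begin{proof}
$\bullet$ \emph{Keys that can be checked.} Let $\iota(d)=(d_1,0,d_2,0,\dots)$ for $d\in\GG$. The map $\iota$ is injective and its range $\mathcal N$ is null. For $g\in\GG$ and $d\notin\mathcal N$, the set
\[
\pi(g,d)=\{g,\ g+d+\iota(d)\}
\]
has two elements. Let $\kappa(g,d)$ be 1 if $g$ is the lexicographically larger one, and 0 otherwise. We have two properties.
\begin{itemize}
\item[(K1)] For given $g,g'$, at most one $d\notin\mathcal N$ satisfies $\pi(g,d)=\pi(g'+d,d)$. Indeed, this equality means that $g+g'\in\{d,\iota(d)\}$. So $d=g+g'$ if $g+g'\notin\mathcal N$, and $d=\iota^{-1}(g+g')$ otherwise.
\item[(K2)] For fixed $d$ and uniform $g$, the bit $\kappa(g,d)$ is fair and independent of $\pi(g,d)$.
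\end{itemize}
We apply $\pi$ and $\kappa$ coordinatewise to $g,d\in\GG^{\NN}$, so that $\kappa(g,d)\in\GG$.

$\bullet$ \emph{Ties.} A \emph{direct tie} is a triple $(c,c',u)$ with $c\neq c'$ in $C_u$. An \emph{indirect tie} is a quadruple $(c,c',u,v)$ with $u<v$, $c\neq c'$ and $(c,c')\in(C_u\times C_v)\cap{\approx_u}$. We call $c,c'$ the ends of the tie and $u,v$ its dates.

Let $\eta=(c,c',u,v)$ be indirect. Since $\approx$ is a fixed point, we can choose distinct vertices $c=c_0,\dots,c_k=c'$ and ties $\theta_1,\dots,\theta_k$ such that $\theta_i$ has ends $c_{i-1},c_i$ and has all its dates before $u$. We say that these ties \emph{support} $\eta$.

The noise $\omega_c$ consists of $s_c\in\GG$ and of one $g^\eta_c\in\GG^{\NN}$ for each indirect tie $\eta$. All these variables are uniform and independent. For a tie $\theta$ and an end $c$ of $\theta$, we set
\[
P_\theta(c)=\bigl(s_c,\ (g^\eta_c)_{\eta\text{ supported by }\theta}\bigr).
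\]
This countable family of bits is identified with an element of $\GG$, in the same way for both ends.

$\bullet$ \emph{The protocol.} The input at $t$ is $z_t=\omega_{C_t}$. The message at $t$ has one part for each tie that has $t$ as a date. The purpose of a tie $\theta$ is to \emph{deliver} $P_\theta(c)+P_\theta(c')$. A direct tie simply publishes this sum.

For an indirect tie $\eta=(c,c',u,v)$, let $d$ be the sum of the $\eta$-components of what its supporting ties deliver. It is a function of the messages before $u$. The rules at $u$ and $v$ refuse if some coordinate of $d$ is in $\mathcal N$. Otherwise they publish
\begin{align*}
\text{at }u:&\quad \pi(g^\eta_c,d) &&\text{and}\quad P_\eta(c)+\kappa(g^\eta_c,d),\\
\text{at }v:&\quad \pi(g^\eta_{c'}+d,d) &&\text{and}\quad P_\eta(c')+\kappa(g^\eta_{c'}+d,d).
\end{align*}
The rule at $v$ also refuses if its value of $\pi$ differs from the one published at $u$. What $\eta$ delivers is the sum of the two terms on the right.

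$\bullet$ \emph{Rigidity.} Fix the inputs, the messages on $L$, and $L'\supset L$. The parts that belong to direct ties are determined. Consider an indirect tie with dates $u<v$ in $L'$. If $u\in L$, its $d$ is determined by the messages on $L$. If $u\notin L$, its $d$ is determined by the inputs, because of the check at $v$ and (K1). So the parts of all ties with all their dates in $L'$ are determined. Finally, an indirect tie with $u\in L'$ and $v\notin L'$ computes its $d$ from such ties.

$\bullet$ \emph{The run and its law.} Almost surely, no coordinate of $d^\eta=g^\eta_c+g^\eta_{c'}$ is in $\mathcal N$, for any indirect tie $\eta=(c,c',u,v)$. Use $d=d^\eta$ in all the messages. Both dates of $\eta$ then have the same pairs $\pi^\eta=\pi(g^\eta_c,d^\eta)$ and the same key $\kappa^\eta=\kappa(g^\eta_c,d^\eta)$. Every tie thus delivers the intended sum, and the deliveries that support $\eta$ add up to $d^\eta$. So this is a run on $T$. If $c\approx c'$, a chain of ties joins $c$ to $c'$, and the run determines $s_c+s_{c'}$.

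Let $\delta^\eta=(g^\eta_{c_{i-1}}+g^\eta_{c_i})_{1\le i\le k}$ and $e^\eta=P_\eta(c)+\kappa^\eta$. The run is a function of
\begin{equation}\label{eq:data}
(s_c+s_{c'})_{c,c'\in V},\qquad(\delta^\eta,\pi^\eta)_\eta,\qquad(e^\eta)_\eta .
\end{equation}
Let $\mathcal H$ be generated by all the $s_c$, $\delta^\eta$ and $\pi^\eta$. The variable $g^\eta_{c_0}$ is uniform and independent of $\delta^\eta$, which determines $d^\eta$. By (K2), $\kappa^\eta$ is therefore uniform given $\mathcal H$ and all the $g^{\eta'}$ with $\eta'\neq\eta$.

In a finite set of indirect ties, choose $\eta$ with the earliest second date. No tie of the set supports $\eta$. Hence $g^\eta$ enters neither $P_\eta(c)$ nor the other $e^{\eta'}$ of the set. So $e^\eta$ is uniform given $\mathcal H$ and these $e^{\eta'}$. By induction, the family $(e^\eta)_\eta$ is independent of $\mathcal H$. The last two families in \eqref{eq:data} are thus jointly independent of $(s_c)_{c\in V}$. As each $s_c$ is independent of the first family, it is independent of the run.

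$\bullet$ \emph{The model.} Lemma~\ref{le:complete} in Appendix~\ref{app:lemma} replaces the protocol by one that never refuses and has exactly one run $(y_t)$ on each initial segment, for all inputs. Almost surely, $y$ is the run above.

We store $y_t$ in the variable of $w(t)$. For each $s<t$, we fix a directed path of positive length from $w(s)$ to $w(t)$, and let its vertices copy $y_s$ from one to the next, in coordinates reserved for this purpose. For each $c\in\cl{\{v\}}$, we copy $\omega_c$ in the same way along a fixed path from $c$ to $v$ whose vertices before $v$ are outside $W$. If $v\in W$, then $v$ reads $\omega_c$ but does not store it.

Each $w(t)$ now finds the arguments of its rule in its noise and in its parents. The solutions on an ancestral set $Y$ correspond exactly to the runs on the initial segment $\{t:w(t)\in Y\}$. So the model is surely well-posed. Finally, $X_W$ and $y$ are functions of each other, which gives (b) and (c), and (a) holds by construction.
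\end{proof}

\subsection{Characterizations for splittings and for discrete time}
\label{sec:char}

We first return to the certificates of \cite{DCH}, on an arbitrary countable graph.

\begin{theorem}\label{th:cert}
Let $\Gamma,\Lambda$ be nonempty and let \eqref{eq:split} hold, where $W$ need not be sequential. Enlarge the graph by a new parent $a$ of all the vertices of $\Gamma\cup W_\Gamma$ and a new parent $b$ of all the vertices of $\Lambda\cup W_\Lambda$. The following statements are equivalent:
\begin{enumerate}
\item no infinite sequence $w_1\succ w_2\succ\cdots$ lies alternately in $W_\Gamma$ and in $W_\Lambda$;
\item $X_\Gamma\ind X_\Lambda\mid X_W$ in every well-posed model on the enlarged graph.
\end{enumerate}
In particular, Item 1 implies this independence on the original graph.
\end{theorem}

\begin{proof}
Equation \eqref{eq:split} still holds in the enlarged graph.

$\bullet$ (1 $\Rightarrow$ 2). Every nonempty $U\subset W$ contains a vertex $w$ such that $\An(\{w\})\cap U$ lies on one side of the splitting. Otherwise we could build an alternating sequence. Removing such sets by transfinite recursion, we partition $W$ into a well-ordered family of layers. Each layer lies on one side and is a union of stages, and ancestors never lie in later layers. Order the stages of each layer totally, in a way that extends ancestry. Then add an edge from each vertex of $W$ to each vertex of each later stage. The closures are unchanged and $W$ becomes sequential. Item 1 still holds, since the layers are well-ordered.

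Suppose that $\approx_t$ relates the two closures in \eqref{eq:split}. Then some generator does, so there are $u\prec v\prec t$, on opposite sides, such that $\approx_u$ relates the two closures. Repeating this from $t=\infty$ gives a decreasing sequence with an alternating subsequence, against Item 1. Hence $\Gamma$ and $\Lambda$ are g-separated, and Theorem~\ref{th:main} applies.

$\bullet$ (2 $\Rightarrow$ 1). An alternating sequence is a schedule. For it, the constant family $R_t=\langle\{(a,b)\}\rangle$ satisfies the hypothesis of \eqref{eq:coind}, so that $a\approx b$. As $a\in\cl\Gamma$ and $b\in\cl\Lambda$, Proposition~\ref{pr:secret} contradicts Item 2.
\end{proof}

Thus, on an acyclic graph, d-separation is sound for all well-posed models as soon as $W$ has no infinite decreasing sequence. We next compute $\approx$ in discrete time. A \emph{thread} is a sequence $p_1\succ p_2\succ\cdots$ in $W$ such that $p_{n+1}\sim_{p_n}p_{n+2}$ for all $n$.

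\begin{proposition}\label{pr:thread}
Let the graph be acyclic and $W$ be sequential.
\begin{enumerate}
\item[(a)] A $\sim$-class that contains no thread is a $\approx$-class.
\item[(b)] If $(W,\prec)$ is isomorphic to a subset of $\mathbb Z$, the $\sim$-classes that contain a thread merge into a single $\approx$-class.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $K$ be a $\sim_w$-class that is not a $\approx_w$-class. Some generator in $(C_u\times C_v)\cap{\approx_u}$, with $u\prec v\prec w$, has exactly one end in $K$. Then $K$ contains a vertex $p\in\{u,v\}$. Moreover, the $\sim_u$-class $K'\subset K$ of that end is not a $\approx_u$-class. Start from $w=\infty$ and repeat with $(u,K')$. The successive vertices $p$ form a thread.

(b) Let $R_w$ be obtained from $\sim_w$ by merging the classes that contain a thread. This relation increases with $w$. By \eqref{eq:coind}, it suffices to show that $\Phi(R)_w$ relates any two distinct such classes $K$ and $K'$.

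Let $(p_n)$ and $(p'_n)$ be their threads, and let $t$ be the earlier of $p_1,p'_1$. By the assumption on the order, $p_n\prec t$ for large $n$. So a tail of $(p_n)$ lies in one $\sim_t$-class $K_t\subset K$. This class meets $C_u$ for some $u$ with $t\preceq u\prec w$. Otherwise it would be equal to $K$, which contains $p_1$, and $u=p_1$ would do. Likewise $K'_t$ meets some $C_v$ with $t\preceq v\prec w$. We have $u\neq v$ since $K\neq K'$, say $u\prec v$. As $K_t\times K'_t\subset R_t\subset R_u$, we obtain a generator that joins $K$ to $K'$.
\end{proof}

Consider, for instance, two hidden chains $a_{n-1}\to a_n$ and $b_{n-1}\to b_n$, for $n\in\mathbb Z$. Let $W$ be the chain $q_{n-1}\to p_n\to q_n$, with the further edges $a_n\to p_n$ and $b_n\to q_n$. The vertices $a_0$ and $b_0$ are d-separated by $W$. Both of their $\sim$-classes contain a thread, so they are not g-separated.

\section{Conclusion}

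The closures of De Lara, Chancelier and Heymann, together with the order in which the conditioning variables are observed, determine which conditional independences hold in all well-posed models. Both t-separation and the exact criterion solve the equation $R=\Phi(R)$. The first accepts only the links that have a finite derivation. The second also accepts links that support one another in an infinite regress, and each of these is realized by a model with a unique solution.

When $W$ is only partially ordered by ancestry, any sequential extension gives a sufficient condition for independence, and any schedule gives a necessary one. They coincide in Theorem~\ref{th:cert}. We do not claim that they coincide in general, and an exact criterion for all such graphs remains open.

\appendix

\section{Additional examples}
\label{app:ex}

The first example shows that d-separation already fails with finite alphabets and bounded degrees.

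\begin{example}
Set $k_1=1$, choose $\ell_n$ with $k_n2^{-\ell_n}\le4^{-n}$, and set $k_{n+1}=k_n\ell_n$. The hidden variables $G_n,H_n$, $n\ge1$, are independent uniform lists of $k_n$ words of $\ell_n$ bits. The set $W$ consists of
\begin{align*}
A_n&=G_n+\alpha(S_{n+1},G_{n+1}), & D_n&=A_n+H_n+\beta(S_{n+1},H_{n+1}),\\
Q_n&=\bigl(\{G_n^i,G_n^i+D_n^i\}\bigr)_{i\le k_n}, &
S_n&=\begin{cases}Q_n&\text{if }H_n^i\in Q_n^i\text{ for all }i,\\ \dagger&\text{otherwise.}\end{cases}
\end{align*}
Here $\alpha$ and $\beta$ vanish if $S=\dagger$. Otherwise their $i$-th bits indicate $G^i\neq\min S^i$ and $H^i\neq\max S^i$, respectively. The graph is acyclic, and the splitting $\{A_n,Q_n\}_n\sqcup\{D_n,S_n\}_n$ t-separates $G_1$ from $H_1$.

Call level $n$ \emph{clean} if $G^i_n\neq H^i_n$ for all $i$. In any solution, $\alpha=\beta$ at a clean level, because $S_n$ is either $\dagger$ or the list of the pairs $\{G^i_n,H^i_n\}$. If $\alpha=\beta$ at level $n+1$, then $S_n$ is that list, and at level $n$ both $\alpha$ and $\beta$ are equal to $\kappa_n=(\mathbf 1_{G^i_n>H^i_n})_i$. Almost surely infinitely many levels are clean, so the model is well-posed.

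With probability at least $2/3$, all levels are clean. On this event and given $(S_n)_n$, the $\kappa_n$ are independent and uniform, and $(\kappa_1,\dots,\kappa_{N+1})\mapsto(\kappa_1,A_1,\dots,A_N)$ is a bijection. So $\kappa_1$ is a fair bit given $X_W$. Yet it is a function of $(G_1,X_W)$, and also of $(H_1,X_W)$.
\end{example}

In the next two examples, the vertices outside $W$ have no parents. The set $W$ is totally ordered, and each of its vertices has as parents all the earlier ones and exactly one vertex outside $W$. We describe $W$ by the word of these outside parents, with time running from left to right.

\begin{example}\label{ex:indep}
Consider the word $(\cdots a\,c_3\,a\,c_2\,a\,c_1)(\cdots b\,c_3\,b\,c_2\,b\,c_1)$. Every splitting that separates $a$ from $b$ has an infinite alternating sequence, because infinitely many $c_n$ are opposite to $a$ or infinitely many are opposite to $b$.

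However, $a$ and $b$ are g-separated. The $\sim$-class of $c_n$ is finite, so it is a $\approx$-class by Proposition~\ref{pr:thread}(a). A generator between the classes of $a$ and $b$ would have $u$ in the first block and $v$ in the second. But the elements of $C_v=\{b,v\}$ are singleton classes of $\approx_u$.
\end{example}

\begin{example}\label{ex:dep}
Consider the word $\cdots B_3B_2B_1$, where $B_j=(\cdots c_j\,c_{j+3}\,c_j\,c_{j+2}\,c_j\,c_{j+1})$. A decreasing sequence that visits the class of $c_j$ infinitely often ends up in $B_j$. So no decreasing sequence visits two $\sim$-classes infinitely often.

However, all the $c_j$ are $\approx$-equivalent. For $w\in B_j$, let $R_w$ have $\{c_i:i\ge j\}$ as its only nontrivial class, and use $j=1$ for $w=\infty$. The block $B_i$ shows that $(c_i,c_k)\in\Phi(R)_w$ for $k>i>j$. The part of $B_j$ before $w$ shows that $(c_j,c_k)\in\Phi(R)_w$ for large $k$. Hence \eqref{eq:coind} applies.
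\end{example}

\section{Technical lemma}
\label{app:lemma}

\begin{lemma}\label{le:complete}
For every rigid protocol $\varphi$ on a countable totally ordered set $T$, there is a protocol $\psi$ with the same inputs that never refuses and that has, for all inputs, exactly one run on each initial segment. If $\varphi$ has a run on $T$, it is also the run of $\psi$.
\end{lemma}

\begin{proof}
We add new messages $(z_t,b)$ with $b\in\{0,1\}$, called \emph{alarms}. An alarm displays an input. If the earlier messages $y_{<t}$ contain no alarm and $\varphi_t(z_t,y_{<t})$ is not a refusal, then $\psi_t$ returns this value. Otherwise it returns $(z_t,b)$, where $b=1$ exactly when the two following conditions hold.
\begin{enumerate}
\item[(i)] The dates before $t$ without alarm form an initial segment $L$. Moreover, for some $u<t$ outside $L$, the family $y_L$ extends to $\{s:s\le u\}$ by messages that obey $\varphi$ with the displayed inputs.
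\item[(ii)] All the alarms before $t$ have bit 0.
\end{enumerate}
For each $u$, the pairs formed by $y_{<t}$ and an extension as in (i) make up a Borel set. By rigidity, its projection on $y_{<t}$ is injective. An injective Borel image of a Borel set is Borel \cite[Theorem~15.1]{Kechris}, so $\psi_t$ is Borel.

Fix the inputs. By rigidity, the runs of $\varphi$ on initial segments extend one another, so there is a largest segment $L^*$ that carries one. Let $y^*$ be this run on $L^*$, and let $y^*_t=(z_t,0)$ for $t\notin L^*$. By maximality, $\varphi$ refuses at the least element of $T\setminus L^*$ if there is one, and (i) fails everywhere. So $y^*$ is a run of $\psi$.

Conversely, let $y$ be a run of $\psi$ on an initial segment $M$. Its dates without alarm form an initial segment $L\subset L^*\cap M$, on which $y=y^*$, and its alarms display the true inputs. If $L=L^*\cap M$, then (i) fails at every alarm, and $y=y^*$ on $M$.

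Otherwise $M\setminus L$ has no least element, because that element would belong to $L^*$ and would raise no alarm. Hence (i) holds at every $t\in M\setminus L$. The bit at $t$ is then 1 if and only if all the earlier bits are 0. This is Yablo's paradox. If the bit at some $t$ is 1, then any earlier alarm has bit 0 although all the bits before it are 0. If all the bits are 0, then all of them are 1. Both cases are impossible, which proves uniqueness.
\end{proof}

\end{document}
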